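# A Short Proof of Validity and Cost for Counterfactual Explanations under the Right to be Forgotten

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation tells a person how to obtain a favorable decision, but the advice may stop working once training data are deleted and the model is retrained. Krishna, Ma, and Lakkaraju (2023) showed that their method, ROCERF, gives explanations that survive the deletion of any $k$ of the $n$ training points, at an additional cost of $O(k/n)$. Their proof rests on error bounds for the infinitesimal jackknife. In this work, we show that no such bound is needed. Influence scores sum to zero, so the ROCERF constraint forces a margin under the original model, and a one-line stability estimate shows that retraining cannot use up this margin. The proof is self-contained, has explicit constants, and covers every $k<n$. It also applies to nonlinear models, with no upper bound or Lipschitz condition on the Hessian. We make explicit the conditions that the original analysis leaves tacit, and we correct its clause on strongly convex classifiers.

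## 1 Introduction

Data protection rules give individuals two kinds of claims on a machine learning system. A rejected applicant may ask what they should change in order to be accepted, which is commonly answered by a *counterfactual explanation* (Wachter et al., 2018). A person in the training set may ask for their record to be erased. Pawelczyk et al. (2023) showed that honoring a few requests of the second kind can invalidate most answers to requests of the first kind.

Krishna, Ma, and Lakkaraju (2023), henceforth KML, proposed ROCERF as a remedy. It replaces each retrained classifier by a first-order approximation and returns the cheapest point that all the approximations accept with a slack $\delta$. Their main theorem (Theorem 4.1) concerns regularized logistic regression. For a suitable $\delta$, the output remains valid after any $k$ deletions and costs only $O(k/n)$ more than an ordinary explanation. Their Theorem 4.4 is the nonlinear counterpart.

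The original proof compares each approximation with the retrained model that it approximates. For linear models, it imports the jackknife error bound of Giordano et al. (2019), checks the four hypotheses of that bound, and combines it with a separate sensitivity analysis. For nonlinear models, it imports a further error bound from Broderick et al. (2020).

In this work, we never make that comparison. Let $f$ be the original classifier. For an explicit $\varepsilon$ of order $k/n$ and for $\delta=\varepsilon$, we prove

$$
f(x)\ge 2\varepsilon\ \Longrightarrow\ x\text{ is feasible for ROCERF}\ \Longrightarrow\ f(x)\ge\varepsilon\ \Longrightarrow\ x\text{ survives any }k\text{ deletions}.
$$

The first two implications hold because the influence scores are bounded and sum to zero. The third takes one line. Validity is read off from the last two implications, and the cost bound from the first. The same chain serves linear and nonlinear models, and it uses only elementary calculus.

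## 2 Related Work

The framework, the theorems, and the idea of bounding the cost by moving an ordinary explanation further into the accepted region are due to KML. We know of no proof of these theorems other than theirs. The results they invoke (Giordano et al., 2019; Broderick et al., 2020) control the remainder of a Taylor expansion in the data weights. These results require a Lipschitz Hessian and a sufficiently small deleted fraction. They give second-order accuracy, which our argument does not give and which KML's theorems do not need.

The ingredients of our proof are classical. The stability of regularized minimizers goes back at least to Bousquet and Elisseeff (2002), and KML adapt a version from Neel et al. (2021). We use the standard derivation by monotonicity of the gradient, as in Chaudhuri et al. (2011). That empirical influence scores sum to zero is also standard.

The principle that a margin protects an explanation from model change is well known too. It appears, for example, in Dutta et al. (2022) for tree ensembles and in Yahyati et al. (2026) for quantization. Closer to our setting, Pawelczyk et al. (2023) bound the change in score caused by one deletion, and Xu and Wu (2024) derive probabilistic validity guarantees from the stability of gradient descent. Our contribution is the observation that the ROCERF constraint lies between two margin constraints, so that its guarantees follow from these elementary facts alone.

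## 3 The ROCERF Framework

### 3.1 Problem Definition

Let $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,n$, be the training data, where $\mathcal X\subset\mathbb R^d$ and $B=\sup_{x\in\mathcal X}\|x\|$ is bounded independently of $n$. Vector norms are Euclidean. A classifier $f_\theta$, differentiable in $\theta\in\Theta$, accepts $x$ when $f_\theta(x)\ge0$. The loss $l_i(\theta)$ on point $i$ is twice continuously differentiable. We write

$$
g_i=\nabla l_i,\qquad H(\theta)=\frac1n\sum_{i=1}^n\nabla^2l_i(\theta).
$$

Fix $1\le k<n$, and let $\mathcal W^{(k)}$ be the set of vectors in $\{0,1\}^n$ with exactly $k$ zeros. Let $\hat\theta_w$ minimize $\sum_iw_il_i$ over $\Theta$. The original classifier is $f:=f_{\hat\theta_{\mathbf 1}}$, where $\mathbf 1$ is the all-ones vector. We call $x$ *robustly valid* if $f_{\hat\theta_w}(x)\ge0$ for all $w\in\mathcal W^{(k)}$.

We take $\Theta$ to be convex with the minimizers in its interior, so that

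$$
\sum_{i=1}^n w_i\,g_i(\hat\theta_w)=0\qquad\text{for all }w\in\mathcal W^{(k)}\cup\{\mathbf 1\}. \tag{1}
$$

Both results invoked by KML take (1) as the definition of $\hat\theta_w$. Remark A.2 covers logistic regression with minimizers on the boundary.

**Definition 3.1 (Counterfactual Explanation).** A *counterfactual explanation* (CFE) $\tilde x_0$ of $x_0\in\mathcal X$ minimizes $\|x-x_0\|$ over $x\in\mathcal X$ subject to $f(x)\ge0$.

### 3.2 The Approximate Robust CFE

Put $\beta(x)=\nabla_\theta f_\theta(x)|_{\theta=\hat\theta_{\mathbf 1}}$. The *influence scores* and the worst-case linearized classifier are

$$
a_i(x)=\beta(x)^TH(\hat\theta_{\mathbf 1})^{-1}g_i(\hat\theta_{\mathbf 1}),\qquad
f_{\mathcal A}^{(k)}(x)=f(x)+\frac1n\min_{|S|=k}\sum_{i\in S}a_i(x),
$$

where $S\subset\{1,\dots,n\}$. ROCERF returns a solution $\tilde x_0^{(k)}$ of

$$
\min_{x\in\mathcal X}\ \|x-x_0\|\qquad\text{subject to}\qquad f_{\mathcal A}^{(k)}(x)\ge\delta. \tag{2}
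$$

As in KML, statements about $\tilde x_0$ and $\tilde x_0^{(k)}$ apply whenever these points exist.

## 4 Theoretical Analysis of Validity and Cost

We treat linear models first and nonlinear models second. The theorems carry the same numbers as their counterparts in KML.

### 4.1 Analysis on Linear Models

Let $f_\theta(x)=\theta^Tx$ and $l_i(\theta)=\log(1+\exp(-y_i\theta^Tx_i))+\gamma\|\theta\|^2$, with $\gamma>0$.

**Theorem 4.1 (Validity and Cost on Logistic Regression).** *Let $C=2B^2/\gamma$ and $\delta=kC/(2n)$. For every $x_0\in\mathcal X$, the point $\tilde x_0^{(k)}$ is robustly valid. If $\hat\theta_{\mathbf 1}\ne0$, then*

$$
\|\tilde x_0^{(k)}-x_0\|\le\|\tilde x_0-x_0\|+\frac{kC}{n\|\hat\theta_{\mathbf 1}\|}, \tag{3}
$$

*provided that the point $z=\tilde x_0+\frac{kC}{n\|\hat\theta_{\mathbf 1}\|^2}\hat\theta_{\mathbf 1}$ lies in $\mathcal X$.*

*Proof Sketch.* The $k$ smallest influence scores have a sum between $-n\delta$ and $0$, so $f-\delta\le f_{\mathcal A}^{(k)}\le f$. Every feasible point therefore has margin $\delta$, and retraining changes its score by at most $\delta$. The point $z$ has margin $2\delta$, so it is feasible, which gives (3). Appendix A contains the complete proof. ∎

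The constant depends only on the feature radius and the regularization strength. We need no bound on the parameter norm and no smallness condition on $k$.

**Remark 4.2 (The domain).** KML do not state the proviso on $z$, but their proof uses it: they step along the same ray and treat the endpoint as feasible. Their literal statement follows from Theorem 4.1, since for $z\notin\mathcal X$ one may choose $\delta$ so large that (2) has no solution. Example C.1 shows that, on some domains, their statement holds only in this vacuous sense. Remark A.3 removes the proviso for convex domains that extend a fixed distance beyond the decision boundary.

### 4.2 Analysis on Nonlinear Models

**Assumption 4.3.** There are positive constants $G,m,K$, independent of $n$, such that for all $\theta\in\Theta$:

1. $\|g_i(\theta)\|\le G$ for every $i$;
2. $H(\theta)$ is invertible and $\|H(\theta)^{-1}\|_{\rm op}\le1/m$;
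3. if $\|\theta-\hat\theta_{\mathbf 1}\|\le kG/(nm)$, then $|f_\theta(x)-f(x)|\le K\|\theta-\hat\theta_{\mathbf 1}\|$ for every $x\in\mathcal X$.

Items 1 and 2 are items 2 and 4 of KML's Assumption 4.3. We drop their items 1 and 5, which require bounded and Lipschitz Hessians.

Their remaining item is $\|\beta(x)\|\le C_3$. By itself this does not control the retrained classifiers (Example C.3). The theorem that KML invoke also requires $\nabla_\theta f_\theta(x)$ to be Lipschitz in $\theta$, with some constant $L_\phi$ (Broderick et al., 2020, Assumption 4). These two conditions give our item 3 with $K=C_3+L_\phi G/m$. Thus Assumption 4.3 follows from the hypotheses on which the original proof relies.

**Theorem 4.4 (Validity and Cost on Nonlinear Models).** *Under Assumption 4.3, let $C=2GK/m$ and $\delta=kC/(2n)$. For every $x_0\in\mathcal X$, the point $\tilde x_0^{(k)}$ is robustly valid, and*

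$$
\|\tilde x_0^{(k)}-x_0\|\le\|\tilde x_0-x_0\|+\inf_{\substack{x\in\mathcal X\\ f(x)-f(\tilde x_0)\ge kC/n}}\|x-\tilde x_0\|. \tag{4}
$$

*Suppose also that $f$ is $\mu$-strongly convex, and put $\rho=\|\tilde x_0-x_0\|$. With the convention $1/0=\infty$,*

$$
\|\tilde x_0^{(k)}-x_0\|\le\|\tilde x_0-x_0\|+s,\qquad s=\min\left\{\frac{2kC}{n\mu\rho},\ \sqrt{\frac{2kC}{n\mu}}\right\}, \tag{5}
$$

*provided that $\mathcal X$ contains the closed ball of radius $s$ about $\tilde x_0$.*

The proof is in Appendix B. To reuse the linear argument, we only need to observe that a Hessian which is never singular cannot change its signature.

Inequality (4) is KML's general bound, and it holds on every domain. For strongly convex $f$, KML state an additional cost of $2kC/(n\mu)$. The first term in (5) gives this, with constant $C/\rho_0$, whenever $\rho\ge\rho_0>0$. Without such a restriction the stated bound is false (Example C.2). Its derivation omits the square in the strong convexity inequality.

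## 5 Conclusions

The validity and cost guarantees of ROCERF do not require an analysis of its Taylor remainder. Its constraint lies between two margin constraints of order $k/n$, and the smaller margin already absorbs the effect of any $k$ deletions. This gives one elementary proof for both linear and nonlinear models.

## A Proof of Theorem 4.1

### A.1 A Lemma

**Lemma A.1 (Margins).** *Suppose that $H(\theta)\succeq mI$ on $\Theta$ with $m>0$, that $\|g_i(\hat\theta_w)\|\le G$ for all $i$ and all $w\in\mathcal W^{(k)}\cup\{\mathbf 1\}$, and that item 3 of Assumption 4.3 holds. Put $\varepsilon=kGK/(nm)$. Then for every $x\in\mathcal X$,*

$$
f(x)\ge2\varepsilon\ \Longrightarrow\ f_{\mathcal A}^{(k)}(x)\ge\varepsilon\ \Longrightarrow\ f(x)\ge\varepsilon\ \Longrightarrow\ x\text{ is robustly valid}.
$$

*Proof.* Item 3 gives $\|\beta(x)\|\le K$, so $|a_i(x)|\le GK/m$. By (1), the $a_i(x)$ sum to zero, so the $k$ smallest have a nonpositive sum. Hence $f-\varepsilon\le f_{\mathcal A}^{(k)}\le f$, which gives the first two implications.

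For the third, let $w\in\mathcal W^{(k)}$ and $u=\hat\theta_w-\hat\theta_{\mathbf 1}$. Integrating $H\succeq mI$ along the segment between the two minimizers and then using (1), we get

$$
m\|u\|^2\le\frac1n\sum_{i=1}^nu^T\big(g_i(\hat\theta_w)-g_i(\hat\theta_{\mathbf 1})\big)=\frac1n\sum_{i:\,w_i=0}u^Tg_i(\hat\theta_w)\le\frac{kG}{n}\|u\|. \tag{6}
$$

Thus $\|u\|\le kG/(nm)$, and item 3 gives $f_{\hat\theta_w}(x)\ge f(x)-\varepsilon$. ∎

### A.2 The Constants for Regularized Logistic Regression

The logistic loss is convex, so we may take $m=2\gamma$. By Cauchy–Schwarz, we may take $K=B$. Finally,

$$
g_i(\theta)=2\gamma\theta-v_i(\theta),\qquad v_i(\theta)=\frac{y_ix_i}{1+\exp(y_i\theta^Tx_i)},\qquad\|v_i(\theta)\|\le B.
$$

By (1), $2\gamma\hat\theta_w$ is an average of vectors $v_j(\hat\theta_w)$, so we may take $G=2B$.

### A.3 Proof of Theorem 4.1

*Proof.* With these constants, $\varepsilon=kB^2/(\gamma n)=\delta$. By Lemma A.1, every feasible point of (2) is robustly valid. Also $f(z)=f(\tilde x_0)+2\varepsilon\ge2\varepsilon$, so $z$ is feasible by the same lemma. Therefore

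$$
\|\tilde x_0^{(k)}-x_0\|\le\|z-x_0\|\le\|\tilde x_0-x_0\|+\frac{kC}{n\|\hat\theta_{\mathbf 1}\|}.\qquad∎
$$

The next two remarks are extensions and are not used in the proof.

**Remark A.2 (An active norm constraint).** Suppose that logistic regression is trained over a closed convex set $\Theta\subset\{\|\theta\|\le R\}$, so that (1) may fail. Take $G=B+2\gamma R$, $m=2\gamma$, and $K=B$. First-order optimality gives

$$
\sum_iw_iu^Tg_i(\hat\theta_w)\le0\le\sum_iu^Tg_i(\hat\theta_{\mathbf 1}),
$$

so (6) holds with $\le$ in place of its equality. We still have $|f_{\mathcal A}^{(k)}-f|\le\varepsilon$. Hence $f\ge3\varepsilon$ implies $f_{\mathcal A}^{(k)}\ge2\varepsilon$, which implies $f\ge\varepsilon$. Theorem 4.1 follows with $\delta=2\varepsilon$ and $C=3GK/m$.

**Remark A.3 (Convex domains).** Suppose that $\mathcal X$ is convex and contains a point $p$ with $f(p)\ge r\|\hat\theta_{\mathbf 1}\|$, where $r>0$. Then (3) holds without the proviso, with the same $\delta$ and with $2BC/r$ in place of $C$.

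To see this, put $t=2\varepsilon/(r\|\hat\theta_{\mathbf 1}\|)$, so that the claimed additional cost is $2Bt$. If $t\le1$, the point $(1-t)\tilde x_0+tp$ has score at least $2\varepsilon$. It is therefore feasible, and it lies within $2Bt$ of $\tilde x_0$. If $t>1$, then $2Bt$ exceeds the diameter of $\mathcal X$.

## B Proof of Theorem 4.4

*Proof.* The smallest eigenvalue of $H(\theta)$ is continuous on the connected set $\Theta$. By item 2 it never lies in $(-m,m)$, and it is nonnegative at the interior minimizer $\hat\theta_{\mathbf 1}$. Hence $H\succeq mI$ on $\Theta$, and Lemma A.1 applies with $\varepsilon=\delta$.

The lemma gives robust validity. It also shows that every $z\in\mathcal X$ with $f(z)\ge kC/n$ is feasible, so that

$$
\|\tilde x_0^{(k)}-x_0\|\le\|\tilde x_0-x_0\|+\|z-\tilde x_0\|.
$$

Since $f(\tilde x_0)\ge0$, this proves (4).

For (5), it suffices to find such a $z$ at distance $s$ from $\tilde x_0$. If $\rho>0$, then $f(x_0)<0$. Take $z=\tilde x_0+s(\tilde x_0-x_0)/\rho$. Strong convexity on the segment from $x_0$ to $z$ gives

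$$
0\le f(\tilde x_0)\le\frac{s}{\rho+s}f(x_0)+\frac{\rho}{\rho+s}f(z)-\frac\mu2s\rho.
$$

Thus $f(z)\ge\frac\mu2s(\rho+s)\ge kC/n$.

If $\rho=0$, take any unit vector $v$. Strong convexity gives $f(\tilde x_0+sv)+f(\tilde x_0-sv)\ge2f(\tilde x_0)+\mu s^2\ge2kC/n$, so one of these two points serves as $z$. ∎

## C Why the Stated Conditions Are Needed

These examples show that the conditions we have made explicit cannot simply be omitted. In each one, for large $n$, KML's conclusion fails for every $\delta$ for which (2) has a solution.

**Example C.1 (The feature domain).** Consider regularized logistic regression on $\mathcal X=\{-e_1,e_1,e_2\}\subset\mathbb R^2$, with $k=1$ and $n\ge3$. The data are $(e_2,1)$, $(e_2,-1)$, and $n-2$ copies of $(e_1,1)$. The objective separates by coordinate, and $\hat\theta_{\mathbf 1}=(b_n,0)$ with $2\gamma b_n(1+e^{b_n})=1-2/n$. In particular, $b_n\ge b_3>0$.

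The CFE of $x_0=-e_1$ is $e_2$, at cost $\sqrt2$. After $(e_2,1)$ is deleted, the only accepted point is $e_1$, at cost $2$. The additional cost $2-\sqrt2$ is not $O(1/n)$.

In the remaining examples, $\mathcal X=[-1,1]$, $n\ge5$ is odd, all $x_i=0$, and $\sum_iy_i=-1$. Each example satisfies all five items of KML's Assumption 4.3, with constants independent of $n$.

**Example C.2 (The strongly convex clause).** Let $\Theta=[-1,1]$, $l_i(\theta)=\frac12(\theta-y_i)^2$, and $k=1$. Then $\hat\theta_{\mathbf 1}=-1/n$, and deleting a positive label gives $\hat\theta_w=-2/(n-1)$. Take $f_\theta(x)=\theta+x^2$ and $x_0=0$, so that $\mu=2$ and $\rho=n^{-1/2}$.

A robustly valid point must satisfy $|x|\ge\sqrt{2/(n-1)}$. The additional cost is therefore at least $(\sqrt2-1)n^{-1/2}$. This rules out $O(1/n)$ and matches the order of both terms in (5).

**Example C.3 (Dependence on the parameter).** Keep $\Theta$, the losses, and $k$ from Example C.2, and take

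$$
f_\theta(x)=\theta+x\Big(1-M\big(\theta+\tfrac1n\big)^2\Big),\qquad M=\Big(\tfrac2{n-1}-\tfrac1n\Big)^{-2}.
$$

Then $\beta\equiv1$ and $f_{\mathcal A}^{(1)}(x)=x-2/n-1/n^2$, so (2) has a solution for every $\delta\le1/2$. Deleting a positive label gives the constant classifier $-2/(n-1)$, so no point is robustly valid.

**Example C.4 (The parameter domain).** Let $\Theta=[-3,-1]\cup[1,3]$, $l_i(\theta)=\frac12(|\theta|-2)^2-y_i\theta$, $f_\theta(x)=x-\theta$, and $k=2$. Then $\hat\theta_{\mathbf 1}=-2-1/n$, so $f>1$ on $\mathcal X$. Deleting two negative labels moves the minimizer to $2+1/(n-2)$, and the retrained classifier rejects all of $\mathcal X$.
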